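# The Exact Energy–Length Trade-off of Device Discovery over Non-Coherent Rayleigh Block Fading

Claude

*Autonomous unpublished manuscript*

**Abstract—** A receiver must identify all $d=\lceil n^\theta\rceil$ active devices in a population of $n$, where $0<\theta<1$, without channel state information. A common approach reduces this task to noisy group testing by on-off keying and binary energy detection. We determine what can be achieved without that reduction, for i.i.d. Rayleigh block fading with a fixed coherence length and a fixed number of receive antennas. With energy $E\log n$ per device and $\tau d\log n$ fading blocks, we give a single-letter variational characterization of the pairs $(\tau,E)$ that allow a vanishing error probability. The converse covers all complex signatures, and the region is approached with $O(n\log^2 n)$ decoding operations. We find the minimum energy explicitly. When the fading changes in every symbol, on-off keying with unquantized energy detection is exactly optimal on an interval of energies above the minimum. If there is also only one antenna, on-off keying is strictly suboptimal at high energy. There the optimal $\tau$ tends to $6\theta/\pi^2$, more than 3.4 times smaller than on a noiseless Boolean OR channel.

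## I. INTRODUCTION

In a large network of battery-powered sensors, only a small and unpredictable part of the population needs the channel at any time. The receiver must learn who is transmitting. Since the devices cannot afford channel training, it must do so without channel state information (CSI). The resources at stake are the energy of each device and the length of its signature.

Inan, Kairouz and Özgür [1] studied the trade-off between these resources after simplifying the channel. The devices use on-off keying, the receiver makes a binary energy decision in each slot, and the outcome is modeled as a noisy Boolean OR. Discovery becomes noisy group testing with bounded column weight, for which [1] gives upper and lower bounds. Its authors point out that the reduction may be suboptimal. This raises two questions. What is the trade-off on the wireless channel itself, when there is no CSI? And what does on-off keying give up?

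We study these questions for i.i.d. Rayleigh block fading, with polynomially many active devices and with fixed coherence length and number of antennas. Our main result characterizes the energy–length region over all signatures and decoders. We then extract the minimum energy. For fading that changes in every symbol, we show that on-off keying loses nothing at low energy. With one antenna, we show that it does lose at high energy.

Section II defines the problem, Section III states the results, and Section IV treats decoding. Section V lists what remains open. The proofs are in the appendices.

### A. Related work

The closest work on the fading channel is by Robin and Erkip. In [2] they give a lower bound on the discovery length and a group testing scheme that leaves a gap to it. In [3] they determine the cost of on-off keying with thresholded energy detection for $d=\Theta(1)$, and give a lower bound for that architecture when $d$ grows polynomially. Identification without fading is treated in [4], [5]. For a single long fading block, scaling laws and energy bounds appear in [6]–[8]. To our knowledge, no matching bounds over all signatures were known in our setting.

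For the noiseless OR channel, the optimal length is known [9]. For the noisy OR channel, Chen and Scarlett [10] and Coja-Oghlan et al. [11] found exact thresholds whose converses apply to specific random designs. These thresholds combine a capacity condition with a local stability condition, and so does ours.

Our code follows [9], [11] in using spatial coupling and an expansion-based clean-up, which we combine with rate splitting [12]. Positive correlation is used in the group testing converses of [9], [13]. We also use the auxiliary output distribution of the meta-converse [14] and an entropy comparison in the spirit of [15]. The existence of a best energy per fading branch goes back to Kennedy [16]. The main new step is a converse for local stability when signatures may be dense, have arbitrary amplitudes and overlap arbitrarily.

## II. SYSTEM MODEL

Fix $\theta\in(0,1)$, a coherence length $T\ge1$ and a number $M\geq1$ of receive antennas. Logarithms are natural, $L=\log n$, and $d=\lceil n^\theta\rceil$. Norms are Euclidean or Frobenius. "With high probability" (w.h.p.) means with probability tending to one as $n\to\infty$.

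The active set $S$ is uniform over the $d$-subsets of $[n]$. Device $i$ has a signature $(x_{i1},\dots,x_{it})$ with $x_{ia}\in\mathbb C^T$. We call a nonzero $x_{ia}$ a *pulse*. The signatures are *on-off* if all pulses of all devices are equal. In block $a$ the receiver observes

$$Y_a=\sum_{i\in S}x_{ia}h_{ia}^{\top}+Z_a\in\mathbb C^{T\times M},$$

where all entries of the $h_{ia}$ and $Z_a$ are i.i.d. $\mathcal{CN}(0,1)$. The receiver knows $d$, the signatures and the channel statistics, but not the $h_{ia}$. It outputs $\hat S$, and $P_e=\Pr[\hat S\ne S]$.

A pair $(\tau,E)$ is *achievable* if some sequence of signatures and decoders satisfies

$$t\le(\tau+o(1))\,dL,\qquad \max_i\sum_a\|x_{ia}\|^2\le(E+o(1))L,\qquad P_e\to0 .$$

Let $\tau^*(E)$ be the infimum of the $\tau$ for which $(\tau,E)$ is achievable.

For $U\succeq0$, let $p_U$ be the density of a $T\times M$ matrix with i.i.d. $\mathcal{CN}(0,I+U)$ columns. Given $S$, the blocks are independent, and $Y_a\sim p_U$ with $U=\sum_{i\in S}x_{ia}x_{ia}^*$.

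## III. MAIN RESULTS

Consider first one pulse $x$ received against interference $U$. Its signal-to-interference-plus-noise ratio is $\gamma=\gamma(x,U)=x^*(I+U)^{-1}x$. Put $\Sigma=I+U+xx^*$, $v=\Sigma^{-1/2}x$ and $Y=\Sigma^{1/2}W$. The Sherman–Morrison formula gives $\|v\|^2=\gamma/(1+\gamma)$ and

$$\log\frac{p_{U+xx^*}(Y)}{p_U(Y)}=(1+\gamma)\|v^*W\|^2-M\log(1+\gamma).\tag{1}$$

When the pulse is present, (1) has the law of $\gamma G-M\log(1+\gamma)$ with $G\sim\mathrm{Gamma}(M,1)$. Therefore

$$\int p_{U+xx^*}^{1-s}\,p_U^{s}=z_s(\gamma):=\left(\frac{(1+\gamma)^s}{1+s\gamma}\right)^{M},\qquad 0\le s\le1 .$$

For a finite measure $\Lambda$ on $\mathbb C^T$, let $U_\Lambda$ be the sum of $yy^*$ over the points $y$ of a Poisson process with intensity $\Lambda$. Define

$$f_s(x,\Lambda)=-\log\mathbb E\,z_s\big(\gamma(x,U_\Lambda)\big),\qquad \ell(s)=\theta+s(1-\theta).$$

A *profile* consists of the following data, none of which depends on $n$:

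- device classes $j\in[J]$, with fractions $\alpha_j>0$ summing to one and parameters $s_j\in[0,1]$;
- finitely many block types $k$, with lengths $\tau_k>0$;
- finite, finitely supported measures $\Lambda_{jk}$ on $\mathbb C^T\setminus\{0\}$, with $\Lambda_k=\sum_j\Lambda_{jk}$.

Let $\Pi_{jk}$ be independent Poisson processes with intensities $\Lambda_{jk}$, and write $\Pi_{Ak}=(\Pi_{jk})_{j\in A}$. Let $Y_k$ be the output of a block whose pulses are the points of $\Pi_{1k},\dots,\Pi_{Jk}$. The profile *supports* $(\tau,E)$ if, for all $j\in[J]$ and $A\subseteq[J]$,

$$\sum_k\tau_k\le\tau,\qquad \sum_k\tau_k\int\|x\|^2\,d\Lambda_{jk}\le\alpha_jE,\tag{2}$$

$$\sum_k\tau_k\int f_{s_j}(x,\Lambda_k)\,d\Lambda_{jk}\ \ge\ \alpha_j\,\ell(s_j),\tag{3}$$

$$\sum_k\tau_k\,I(\Pi_{Ak};Y_k\mid\Pi_{A^ck})\ \ge\ (1-\theta)\sum_{j\in A}\alpha_j.\tag{4}$$

Condition (4) is a multiple access capacity constraint. Condition (3) concerns the test of one device when the states of all others are known. It asks for Chernoff bounds of $1/d$ on a miss and $1/n$ on a false alarm.

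**Theorem 1:** *For all fixed $\theta$, $T$ and $M$, the set of achievable pairs $(\tau,E)$ is the closure of the set of pairs supported by profiles.*

We next evaluate this characterization at its two ends. Let $\phi(s,x)=\log(1+sx)-s\log(1+x)$.

**Theorem 2:** *For all fixed $\theta$, $T$ and $M$, let*

$$E_{\min}=\min_{x>0,\ 0<s<1}\ \frac{x\,\ell(s)}{M\,\phi(s,x)}.$$

*If $E>E_{\min}$, then $\tau^*(E)<\infty$. If every device has energy at most $EL$ for a fixed $E<E_{\min}$, then $P_e\to1$, however fast $t$ grows.*

For $\theta=1/2$, numerical evaluation gives $E_{\min}\approx8.5/M$, with pulse energy $x\approx4.1$. The minimum energy does not depend on $T$.

When $T=1$, the received energies $\|Y_a\|^2$ are sufficient statistics. The next result shows that the modulation of [1] is then optimal at low energy, if the receiver keeps these energies unquantized.

**Theorem 3:** *Let $T=1$, and define*

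$$\varphi(s,x,\nu)=-\log\sum_{k\ge0}e^{-\nu}\frac{\nu^k}{k!}\,z_s\Big(\frac{x}{1+kx}\Big).$$

*There is $E_1=E_1(\theta,M)>E_{\min}$ such that, for all $E\in(E_{\min},E_1)$,*

$$\tau^*(E)=\min\left\{\frac{\ell(s)}{\nu\,\varphi(s,x,\nu)}\ :\ x,\nu>0,\ \ 0<s<1,\ \ x\,\ell(s)\le E\,\varphi(s,x,\nu)\right\}.$$

*This length is achieved by on-off signatures of constant weight.*

At high energy, a single amplitude is no longer enough.

**Theorem 4:** *Let $T=M=1$. Then $\lim_{E\to\infty}\tau^*(E)=6\theta/\pi^2$. Every pair achievable with on-off signatures has $\tau\ge\theta/c_0$, where*

$$c_0=\sup_{\nu>0}\ -\nu\log\Big(1-\frac{1-e^{-\nu}}{\nu}\Big)<\frac{\pi^2}{6}.$$

Numerically, $c_0\approx1.14$. For comparison, the Boolean OR channel needs $\tau\ge\max\{\theta/\log^22,\ (1-\theta)/\log2\}$, even with no noise and no energy constraint [9]. This exceeds $6\theta/\pi^2$ by a factor of at least $\pi^2/(6\log^22)>3.4$, and the factor is unbounded as $\theta\to0$.

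## IV. DECODING

The direct part of Theorem 1 needs no search over active sets. We count as one operation the evaluation of any of finitely many likelihood ratio functions that do not depend on $n$.

**Theorem 5:** *Suppose that a profile supports $(\tau,E)$, and fix $\epsilon>0$. For large $n$ there are signatures with $t\le(1+2\epsilon)\tau dL$ and energy at most $(1+\epsilon)EL$, whose pulses are atoms of the profile. They have a randomized decoder that uses $O(n\log^2n)$ operations and achieves $P_e\to0$.*

The devices are divided into groups that occupy overlapping windows of blocks. The decoder first visits the groups in order and tests each device, using its decisions on earlier groups. This leaves few errors. It then retests every device against its current estimate of all the others, and each such round at least halves the number of errors.

## V. CONCLUSION

We characterized the energy–length region of exact device discovery under non-coherent Rayleigh block fading with fixed $T$ and $M$. The characterization is variational, and we give no bound on the size of an optimal profile. We do not know whether more than one class is ever needed, or how large $E_1$ is. For condition (4) we prove only that $P_e$ cannot vanish, not that it tends to one. Unequal average gains, growing $T$ or $M$, and sublinear-time decoding are not covered.

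## APPENDIX A
## THE PROOF OF THEOREM 1

The achievable set is closed, by a diagonal argument, so the direct part follows from Theorem 5. For the converse, consider signatures of energy at most $\mathcal E$, where $1\le\mathcal E=O(L)$.

Differentiation gives

$$0\le-\partial_\gamma\log z_s(\gamma)\le\frac{M}{1+\gamma},\qquad|\partial_s\log z_s(\gamma)|\le M\gamma .\tag{5}$$

In particular, $(1+\gamma)^{-M}\le z_s(\gamma)\le1$. The function $\gamma(x,U)$ is convex and nonincreasing in $U$, and is at most $\|x\|^2$.

We couple $S$ with a Poisson population. Define $\beta$ by $1-e^{-\beta}=(1-d^{-1/3})d/n$. Let $N_1,\dots,N_n$ be i.i.d. Poisson$(\beta)$, and put $S'=\{i:N_i\ge1\}$. Obtain $S$ from $S'$ by adding or deleting uniformly chosen devices until there are $d$. Then $S$ is uniform, $S'\subseteq S$ w.h.p., and

$$\beta n=(1+o(1))d,\qquad \mathbb E\sum_i|N_i-\mathbf 1\{i\in S\}|\le n\beta^2+O(d^{2/3})=o(d).\tag{6}$$

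Let $F_i(s)=\sum_af_s\big(x_{ia},\ \beta\sum_j\delta_{x_{ja}}\big)$. For a fixed $\eta\in(0,1-\theta)$, call device $i$ *weak* if

$$F_i(s)\le(\ell(s)-\eta)L\quad\text{for all }s\in[0,1].$$

We show that few devices can be weak, which gives (3). We then derive (4).

### A. A lower tail bound

**Lemma 1:** *Let $\gamma_a\in[0,e_a]$ and $G_a\sim\mathrm{Gamma}(M,1)$ all be independent, with $\sum_ae_a\le\mathcal E$. Put $R=\sum_a[\gamma_aG_a-M\log(1+\gamma_a)]$. There is $\Delta=O(L^{2/3})$, depending only on $M$, $\mathcal E$ and $L$, such that for $0<\lambda\le L$,*

$$\Pr[R\le\lambda+\Delta]\ \ge\ e^{-\Delta}\min_{0\le s\le1}e^{s\lambda}\prod_a\mathbb Ez_s(\gamma_a).$$

*Proof:* Let $\kappa(s)=\log\mathbb Ee^{-sR}=\sum_a\log\mathbb Ez_s(\gamma_a)$. Let $P_s$ be the law tilted by $e^{-sR-\kappa(s)}$, under which $R$ has mean $m(s)=-\kappa'(s)$. Since $\kappa$ is convex and $\kappa(0)=\kappa(1)=0$, we have $m(1)\le0$.

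Under $P_s$ the summands remain independent, and $(1+s\gamma_a)G_a\sim\mathrm{Gamma}(M,1)$ given $\gamma_a$. The bounds $\gamma^2/(1+s\gamma)^2\le\gamma/s$ and $\log^2(1+\gamma)\le\gamma$ show that the variance of $R$ is at most $3M^2\mathcal E/s$.

If $m(L^{-1/3})>\lambda$, choose $s\in(L^{-1/3},1)$ with $m(s)=\lambda$. Otherwise choose $s=L^{-1/3}$, and note that $m(s)\ge-M\mathcal E$. In both cases $m(s)\le\lambda$ and $s\,m(s)\ge s\lambda-O(L^{2/3})$. By Chebyshev's inequality, $P_s[|R-m(s)|\le CL^{2/3}]\ge1/2$ for a constant $C$. Undoing the tilt gives

$$\Pr[R\le\lambda+CL^{2/3}]\ge\tfrac12\exp\big(\kappa(s)+s\,m(s)-CL^{2/3}\big).\qquad\blacksquare$$

### B. Weak devices cause errors

**Lemma 2:** *If at least $\eta n$ devices are weak, then $P_e\to1$, for arbitrary $t$.*

*Proof:* Put $\lambda=(1-\theta-\eta/2)L$. For $\gamma=(\gamma_1,\dots,\gamma_t)$ define

$$A_s(\gamma)=s\lambda+\sum_a\log z_s(\gamma_a),\qquad\psi(\gamma)=\min_{0\le s\le1}e^{A_s(\gamma)}\le1 .$$

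For $B\subseteq[n]$ define

$$\gamma_{ia}(B)=\gamma\Big(x_{ia},\sum_{j\in B\setminus\{i\}}x_{ja}x_{ja}^*\Big),\qquad\psi_i(B)=\psi\big((\gamma_{ia}(B))_a\big),\qquad\Psi(B)=\sum_{i\in B}\psi_i(B).$$

Both $\psi_i$ and $\Psi$ are nondecreasing in $B$.

*Step 1: every weak device has $\mathbb E\psi_i(S')\ge n^{-\theta+\eta/2-o(1)}$, uniformly in $i$.*

Write $\gamma_a=\gamma_{ia}(S')$ and $\gamma_a^\circ=\gamma(x_{ia},\sum_jN_jx_{ja}x_{ja}^*)\le\gamma_a$. Since $\mathbb E[N_j\mid N_j\ge1]\le1+\beta$, Jensen's inequality gives $\mathbb E[\gamma_a^\circ\mid S']\ge\gamma_a/(1+\beta)$ on the event $i\notin S'$. Hence $\mathbb E(\gamma_a-\gamma_a^\circ)\le2\beta\|x_{ia}\|^2$. By (5),

$$\prod_a\mathbb Ez_s(\gamma_a)\ge e^{-F_i(s)}\big(1-2M\beta\mathcal E(1+\mathcal E)^M\big)=(1-o(1))\,e^{-F_i(s)}.$$

Let $\tilde\gamma$ have independent coordinates with the same marginals as $\gamma$, and form $R$ from $\tilde\gamma$ as in Lemma 1. The Chernoff bound gives $\Pr[R\le\lambda+\Delta\mid\tilde\gamma]\le e^\Delta\psi(\tilde\gamma)$. By Lemma 1 and weakness,

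$$\mathbb E\psi(\tilde\gamma)\ge n^{-o(1)}\min_se^{s\lambda-F_i(s)}\ge n^{-\theta+\eta/2-o(1)}.$$

We now transfer this bound to $\gamma$. Its coordinates are nonincreasing functions of independent indicators, so they are associated by Harris's inequality [17]. An associated vector and its independent version satisfy $\mathbb E\Phi(\gamma)\ge\mathbb E\Phi(\tilde\gamma)$ for every supermodular $\Phi$ for which the expectations exist [18].

Since $-M\mathcal E\le\log\psi\le0$, some integer $c\in[-M\mathcal E-1,0]$ satisfies

$$e^c\Pr[\log\psi(\tilde\gamma)\ge c]\ge\mathbb E\psi(\tilde\gamma)/O(L).$$

Take an evenly spaced grid of $\lceil\sqrt L\rceil+1$ points in $[0,1]$, and let

$$\Phi=\prod_{s\in\text{grid}}(A_s-c+1)_+ .$$

Each factor is an increasing convex function of a sum of nonincreasing functions of single coordinates. It is therefore nonnegative, nonincreasing and supermodular, and products preserve these three properties.

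We have $\Phi\ge1$ whenever $\log\psi\ge c$, and always $\Phi\le L^{O(\sqrt L)}=n^{o(1)}$. By (5), $A_s$ is $O(L)$-Lipschitz in $s$, so $\Phi>0$ implies $\log\psi\ge c-O(\sqrt L)$. Consequently

$$\Pr[\log\psi(\gamma)\ge c-O(\sqrt L)]\ge n^{-o(1)}\Pr[\log\psi(\tilde\gamma)\ge c].$$

Thus $\mathbb E\psi(\gamma)\ge n^{-o(1)}\mathbb E\psi(\tilde\gamma)$, as required.

*Step 2: $\Psi(S)\ge n^{\eta/3}$ w.h.p.*

Because $\psi_i(S')$ does not depend on whether $i\in S'$, Step 1 gives $\mathbb E\Psi(S')\ge n^{\eta/2-o(1)}$.

To bound the variance, fix $B$. Put $\Sigma_a=I+\sum_{j\in B}x_{ja}x_{ja}^*$ and $K^a_{ij}=x_{ia}^*\Sigma_a^{-1}x_{ja}$. For every $i\in B$,

$$\sum_{j\in B}|K^a_{ij}|^2=x_{ia}^*\Sigma_a^{-1}(\Sigma_a-I)\Sigma_a^{-1}x_{ia}\le\|x_{ia}\|^2.\tag{7}$$

So the symmetric matrix $D_{ij}=\sum_a|K_{ij}^a|^2$, indexed by $B$, has row sums at most $\mathcal E$. Its operator norm is therefore at most $\mathcal E$, however the signatures overlap.

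For distinct $i,j\in B$, let $\Sigma_a'=\Sigma_a-x_{ia}x_{ia}^*-x_{ja}x_{ja}^*$. The matrix determinant lemma gives

$$\frac{\det\Sigma'_a}{\det\Sigma_a}=(1-K^a_{ii})(1-K^a_{jj})-|K^a_{ij}|^2\ \ge\ (1+\mathcal E)^{-2},$$

$$\frac{1+\gamma_{ia}(B\setminus\{j\})}{1+\gamma_{ia}(B)}=\frac{(1-K^a_{ii})(1-K^a_{jj})}{(1-K^a_{ii})(1-K^a_{jj})-|K^a_{ij}|^2}\le1+(1+\mathcal E)^2|K^a_{ij}|^2 .$$

By (5), $\psi_i(B\setminus\{j\})\ge\psi_i(B)\exp(-M(1+\mathcal E)^2D_{ij})$. Hence

$$0\le\Psi(B)-\Psi(B\setminus\{j\})\le\psi_j(B)+M(1+\mathcal E)^2\sum_{i\in B}D_{ij}\psi_i(B).$$

The Efron–Stein inequality [17], the operator norm bound and $\psi_i^2\le\psi_i$ now give

$$\operatorname{Var}\Psi(S')\le\mathbb E\sum_{j\in S'}\big(\Psi(S')-\Psi(S'\setminus\{j\})\big)^2\le O(L^6)\,\mathbb E\Psi(S').$$

So $\Psi(S')\ge n^{\eta/3}$ w.h.p. The same holds for $\Psi(S)$ by monotonicity.

*Step 3: w.h.p. some active device has a small likelihood ratio.*

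Condition on an $S$ with $\Psi(S)\ge n^{\eta/3}$, and use the notation of Step 2 with $B=S$. Let $q_B$ be the density of $Y=(Y_1,\dots,Y_t)$ when $B$ is active. For $i\in S$ put $R_i=\log(q_S(Y)/q_{S\setminus\{i\}}(Y))$. Define

$$\chi(r)=\min\{1,(\lambda+\Delta+1-r)_+\}^2,\qquad X=\sum_{i\in S}\chi(R_i).$$

By (1) and Lemma 1 with deterministic $\gamma_a$, we have $\mathbb EX\ge e^{-\Delta}\Psi(S)\ge n^{\eta/3-o(1)}$.

Write $Y_a=\Sigma_a^{1/2}W_a$ and $v_{ia}=\Sigma_a^{-1/2}x_{ia}$. The $W_a$ are independent standard Gaussian matrices. By (1), the gradient of $X$ with respect to $W_a$ is $2\sum_ic_{ia}v_{ia}v_{ia}^*W_a$, where $c_{ia}=\chi'(R_i)(1+\gamma_{ia}(S))$. By (7),

$$\Big\|\sum_ic_{ia}v_{ia}v_{ia}^*\Big\|^2=\sum_{i,j}c_{ia}c_{ja}|K^a_{ij}|^2\le\sum_ic_{ia}^2\|x_{ia}\|^2 .$$

Since $\chi'^2\le4\chi$ almost everywhere,

$$\|\nabla X\|^2\le16(1+\mathcal E)^2\sum_{i\in S}\chi(R_i)\,\omega_i,\qquad\omega_i=\sum_a\|x_{ia}\|^2\|W_a\|^2 .$$

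Jensen's inequality gives $\mathbb Ee^{\omega_i/(2\mathcal E)}\le2^{TM}$. Thus the terms with $\omega_i>L^2\mathcal E$ contribute $o(1)$ in expectation. The Gaussian Poincaré inequality [17] yields $\operatorname{Var}X\le O(L^5)\mathbb EX+o(1)$. So w.h.p. $X>0$, and then $\min_{i\in S}R_i\le\lambda':=\lambda+\Delta+1$.

*Step 4: the decoder fails.*

Let $\bar q$ be the average of $q_B$ over all sets of size $d-1$. If $R_i\le\lambda'$ for some $i\in S$, then $q_S(Y)\le e^{\lambda'}\binom n{d-1}\bar q(Y)$. Summing over $S$, and using that the decoder has only one output, we obtain

$$\Pr\big[\hat S=S,\ \min_iR_i\le\lambda'\big]\le e^{\lambda'}\binom n{d-1}\Big/\binom nd=n^{-\eta/2+o(1)}.\qquad\blacksquare$$

### C. The information conditions

Let $Y'_a$ be the output when each device $i$ transmits $N_i$ copies of its signature with independent fading. Write $N_C=(N_i)_{i\in C}$.

**Lemma 3:** *If $t=O(dL)$ and $P_e\to0$, then uniformly over $C\subseteq[n]$,*

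$$\sum_aI(N_C;Y'_a\mid N_{C^c})\ge(1-\theta)\beta|C|L-o(dL).$$

*Proof:* We have $H(S)=(1-\theta+o(1))dL$ and $H(N_i)=(1-\theta+o(1))\beta L$. Fano's inequality gives

$$I(S;Y\mid N_{C^c})\ge H(S)-H(N_{C^c})-H(S\mid Y)\ge(1-\theta)\beta|C|L-o(dL).$$

Since the blocks are independent given $S$,

$$I(S;Y\mid N_{C^c})\le\sum_a\big[h(Y_a\mid N_{C^c})-h(Y_a\mid S,N)\big].\tag{8}$$

It remains to replace $Y_a$ by $Y'_a$. Write $Y_a=V_a+Z_a$ and $Y'_a=V'_a+Z_a$, where the first copy of each device uses its original fading. By (6), $\sum_a\mathbb E\|V_a-V'_a\|^2=o(dL)$.

Drop the index $a$, and split $Z=Z_1+Z_2$ into independent parts with entry variances $1-\epsilon$ and $\epsilon$. The output $V+Z$ is the sum of the outputs $V'+Z_1$ and $V-V'+Z_2$ of two parallel channels. Hence

$$I(V;V+Z)\le I(V';V'+Z_1)+\mathbb E\|V-V'\|^2/\epsilon .$$

Since $h(V'+Z_1)\le h(V'+Z)$, it follows that

$$h(V+Z)\le h(V'+Z)-TM\log(1-\epsilon)+\mathbb E\|V-V'\|^2/\epsilon .$$

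This also holds with $V$ and $V'$ exchanged, and conditionally on $N_{C^c}$ or on $(S,N)$. Replacing $Y_a$ by $Y'_a$ therefore changes the right side of (8) by at most $O(\epsilon dL)+o(dL)/\epsilon$. The result of the replacement is $\sum_aI(N_C;Y'_a\mid N_{C^c})$. Let $\epsilon\to0$ slowly. $\blacksquare$

### D. Extracting a profile

Let $(\tau,E)$ be achievable, take $\mathcal E=(E+o(1))L$, and fix a small $\eta$. By Lemma 2, fewer than $\eta n$ devices are weak for all large $n$.

By (5), $F_i$ is $M\mathcal E$-Lipschitz. So there is a finite grid in $[0,1]$, independent of $n$, such that each device that is not weak has a grid point $s$ with $F_i(s)\ge(\ell(s)-2\eta)L$. Assign it to one such point.

Discard the weak devices. Also discard the devices of every grid point that receives fewer than $\eta n/|\text{grid}|$ of them. This leaves classes $C_1,\dots,C_J$, with grid points $s_1,\dots,s_J$ and total size $n'\ge(1-2\eta)n$. Take one type for each block, omit atoms at zero, and set

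$$\alpha_j=\frac{|C_j|}{n'},\qquad\Lambda_{ja}=\beta\sum_{i\in C_j}\delta_{x_{ia}},\qquad\tau_a=\frac{c}{\beta n'L},\qquad c=\frac1{1-2\eta/\theta}.$$

Removing the discarded devices can only increase $f_s$. Since $c(\ell(s)-2\eta)\ge\ell(s)$, condition (3) holds.

Now let $C$ be a nonempty union of classes. Given $N_{C^c}$, the discarded devices only add independent noise, so removing them cannot decrease the mutual informations in Lemma 3. As $|C|=\Omega(n)$ and $c>1$, condition (4) holds for large $n$.

Finally, (2) holds for the pair $(ct/(\beta n'L),\ c\mathcal E/L)$. Its coordinates exceed those of $(\tau,E)$ by at most $O(\eta)+o(1)$. Taking $\eta$ small and then one large $n$ proves the converse. $\blacksquare$

## APPENDIX B
## THE PROOF OF THEOREMS 2 AND 3

Let $\zeta(x)=\max_{0\le s\le1}\phi(s,x)/\ell(s)$.

**Lemma 4:** *The function $\zeta(x)/x$ tends to zero at $0$ and at $\infty$. It has a unique maximizer $x_0$, and $\zeta''(x_0)<0$.*

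*Proof:* The limits follow from $\phi(s,x)\le\min\{x^2,\log(1+x)\}$. We have $\phi_{ss}<0$, and $\phi=0$ at $s=0$ and $s=1$. So the maximizing $s$ is unique, interior and nondegenerate, and $\zeta$ is smooth.

At this $s$ we have $\phi=\zeta\ell(s)$ and $\phi_s=\zeta(1-\theta)$. Put $u=(1-s)x/(1+sx)$ and $w=sx$. Then $x=u+w+uw$, and

$$\zeta=\phi+(1-s)\phi_s=u-\log(1+u)=\int_{-\infty}^{\log u}\frac{e^{2v}}{1+e^v}\,dv,$$

$$\theta\zeta=\phi-s\phi_s=\log(1+w)-\frac w{1+w}=\int_{-\infty}^{\log w}\frac{e^{2v}}{(1+e^v)^2}\,dv.$$

Both integrands $g$ have strictly decreasing $g'/g$. With $G(v)=\int_{-\infty}^vg$, this gives $g(v)=\int_{-\infty}^vg'>(g'/g)(v)\,G(v)$, that is, $(\log G)''<0$.

Thus $\log u$ and $\log w$ have positive first and second derivatives in $\log\zeta$. By convexity of log-sum-exp, so does $\log x=\log(u+w+uw)$. Inverting, $\log(\zeta/x)$ has a negative second derivative in $\log x$. This proves both remaining claims. $\blacksquare$

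Let $s_0$ be the maximizing $s$ at $x_0$, and put $\mu_0=M\zeta(x_0)/x_0=1/E_{\min}$.

### A. Proof of Theorem 3

Since $T=1$, we identify a pulse with its energy $x>0$. For $0<\mu<\mu_0$ define

$$r(x,\Lambda)=\max_s\frac{f_s(x,\Lambda)}{\ell(s)},\qquad H_\mu(\Lambda)=\int[r(x,\Lambda)-\mu x]\,d\Lambda,\qquad V(\mu)=\sup_\Lambda H_\mu(\Lambda)\ge0 .$$

Divide (3) by $\ell(s_j)$ and sum over $j$. Every profile satisfying (2) and (3) then obeys

$$1\le\tau V(\mu)+\mu E.\tag{9}$$

By Theorem 1, so does every achievable pair. We show that a single atom attains $V(\mu)$ when $\mu$ is close to $\mu_0$.

*Localization.* Delete from $\Lambda$ all atoms with $r(x,\Lambda)\le\mu x$. Less interference can only increase $r$, so $H_\mu$ does not decrease. The remaining atoms satisfy $\mu x<r(x,\Lambda)\le M\zeta(x)$. By Lemma 4, they lie in an interval that shrinks to $x_0$ as $\mu\uparrow\mu_0$.

If their total mass is $\nu$, they also satisfy $\mu x<r(x,\nu\delta_{x_0/2})$. The right side is continuous in $x$ and nonincreasing in $\nu$, and $r(x_0,\nu\delta_{x_0/2})<\mu_0x_0$ for every $\nu>0$. Hence $\nu\to0$ uniformly as $\mu\uparrow\mu_0$.

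*Merging.* Let $g(x,y,\nu)=r(x,\nu\delta_y)$. By the implicit function theorem, $g$ is smooth near $(x_0,x_0,0)$. At that point,

$$g_{xx}=M\zeta''(x_0)<0,\qquad g_\nu=-\frac1{\ell(s_0)}\Big(\frac{z_{s_0}(x_0/(1+x_0))}{z_{s_0}(x_0)}-1\Big)<0 .$$

Let $\Lambda\neq0$ be localized as above, and let $\Lambda/\nu$ have mean $\bar x$ and variance $\sigma^2$. Given $k$ Poisson points, $U_\Lambda$ has mean $k\bar x$ and variance $k\sigma^2$. The function $U\mapsto z_s(x/(1+U))$ is bounded away from zero and has a bounded second derivative, uniformly in $s$ and in $x$ near $x_0$.

Taylor's theorem thus gives $r(x,\Lambda)\le g(x,\bar x,\nu)+C\nu\sigma^2$. Since $g_{xx}<0$, there are constants $c,C>0$ with

$$\int r(x,\Lambda)\,d\Lambda\le\nu\big[g(\bar x,\bar x,\nu)-c\sigma^2+C\nu\sigma^2\big].$$

For small $\nu$ this gives $H_\mu(\Lambda)\le H_\mu(\nu\delta_{\bar x})$.

*The best atom.* Work in a small fixed rectangle around $(x,\nu)=(x_0,0)$, with $\nu\ge0$. Let $h_\mu(\nu)=\max_x[g(x,x,\nu)-\mu x]$. The maximizing $x$ is unique and nondegenerate, and $h_\mu(0)>0$. Also $h_\mu'$ is negative and bounded away from zero, while $h_\mu''$ is bounded. Hence $\nu h_\mu(\nu)$ is strictly concave for small $\nu$.

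So $V(\mu)$ is attained at a unique point $(x_\mu,\nu_\mu)$ of the rectangle, with $\nu_\mu>0$. By uniqueness this point is continuous in $\mu$, and by localization it tends to $(x_0,0)$. Set

$$g_\mu=g(x_\mu,x_\mu,\nu_\mu),\qquad\tau_\mu=\frac1{\nu_\mu g_\mu},\qquad E_\mu=\frac{x_\mu}{g_\mu}.$$

Take the profile with one class, one type, measure $\nu_\mu\delta_{x_\mu}$ and the maximizing $s$. It satisfies (2) and (3) for $(\tau_\mu,E_\mu)$, and this pair meets (9) with equality.

*Condition (4).* The event of exactly one pulse gives $I(\Pi;Y)\ge\nu_\mu e^{-\nu_\mu}D(p_{x_\mu}\|P_Y)$. As $\mu\uparrow\mu_0$, the output law $P_Y$ tends to $p_0$. By concavity of $\phi$ in $s$,

$$D(p_{x_0}\|p_0)=M\phi_s(0,x_0)\ge M\phi(s_0,x_0)/s_0 .$$

Lower semicontinuity of divergence now gives $\liminf\tau_\mu I(\Pi;Y)\ge\ell(s_0)/s_0>1-\theta$. So (4) holds for $\mu$ close to $\mu_0$, and $\tau^*(E_\mu)=\tau_\mu$.

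The function $E_\mu$ is continuous, exceeds $E_{\min}$ and tends to it. Its values therefore cover an interval $(E_{\min},E_1)$. Every triple $(s,x,\nu)$ allowed in the theorem defines a profile satisfying (2) and (3), so by (9) the stated minimum at $E_\mu$ is $\tau_\mu$. For a profile with one class and one atom, the construction in Appendix D gives on-off signatures of constant weight. $\blacksquare$

### B. Proof of Theorem 2

The pairs $(\tau_\mu,E_\mu)$ are achievable for every $T$, by using only the first symbol of each block. This proves the first claim. If the energy is at most $EL$ with $E<E_{\min}$, then

$$F_i(s)\le\sum_aM\phi(s,\|x_{ia}\|^2)\le(E/E_{\min})\,\ell(s)L .$$

Since $\ell\ge\theta$, all devices are weak for small $\eta$, and Lemma 2 applies. $\blacksquare$

## APPENDIX C
## THE PROOF OF THEOREM 4

We again identify pulses with their energies. For $M=1$,

$$z_s\Big(\frac x{1+U}\Big)\ge\frac U{U+x}=\int_0^\infty xe^{-xu}(1-e^{-uU})\,du .$$

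We have $\mathbb Ee^{-uU_\Lambda}=e^{-b(u)}$ with $b(u)=\int(1-e^{-xu})\,d\Lambda$. Jensen's inequality gives

$$f_s(x,\Lambda)\le-\log\mathbb E\frac{U_\Lambda}{U_\Lambda+x}\le-\int_0^\infty xe^{-xu}\log(1-e^{-b(u)})\,du.\tag{10}$$

Integrate against $\Lambda$, and use $b'(u)=\int xe^{-xu}d\Lambda$. If $\Lambda$ has mass $\nu$, the right side becomes

$$-\int_0^\nu\log(1-e^{-v})\,dv<\frac{\pi^2}6 .$$

Summing (3) over $j$ gives $\theta\le\tau\pi^2/6$. By Theorem 1, $\tau^*(E)\ge6\theta/\pi^2$ for all $E$.

For on-off signatures, the profile extracted in Appendix A has measures of the form $\Lambda_k=\nu_k\delta_x$. For $\Lambda=\nu\delta_x$, the middle term of (10) integrates to $-\nu\log(1-(1-e^{-\nu})/\nu)$. This function is continuous and below $\pi^2/6$. It tends to $0$ as $\nu\to0$ and to $1$ as $\nu\to\infty$. Hence $c_0<\pi^2/6$, and the same summation gives $\theta\le c_0\tau$.

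For achievability, fix $\tau>6\theta/\pi^2$, and choose $s\in(0,1)$ with $\ell(s)<\tau\pi^2/6$. Use one class and one type, with $\Lambda=\nu\sum_{l=1}^m\delta_{Q^l}$. We call $l$ the level of the pulse $Q^l$.

Let $Q\to\infty$. If no Poisson point has level $l$ or higher, then $\gamma(Q^l,U_\Lambda)\to\infty$ and $z_s\to0$. Therefore

$$\liminf_{Q\to\infty}\int f_s(x,\Lambda)\,d\Lambda\ge-\nu\sum_{l=1}^m\log(1-e^{-l\nu}).$$

The highest occupied level, taken as zero in an empty block, is recovered with probability tending to one by rounding $\log_Q|Y|^2$. Each of its values has probability at most $\max\{\nu,e^{-m\nu}\}$. Hence

$$\liminf_{Q\to\infty}I(\Pi;Y)\ge\min\{\log(1/\nu),\ m\nu\}.$$

As $\nu\to0$ and $m\nu\to\infty$, the first bound tends to $\pi^2/6$ and the second to infinity. Suitable finite $\nu$, $m$ and $Q$ thus satisfy (3) and (4), with the finite energy $E=\tau\int x\,d\Lambda$. $\blacksquare$

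## APPENDIX D
## THE PROOF OF THEOREM 5

Multiply every $\tau_k$ by $1+\epsilon$. Conditions (2)–(4) then hold with their right sides multiplied by $1+\epsilon$.

### A. Orders and layers

Because the inputs are independent, the left side of (4) is a normalized, nondecreasing, submodular function of $A$. By Edmonds' theorem [19], every point of its polymatroid is dominated by a convex combination of the greedy vertices. These vertices are the chain-rule allocations for the orderings of $[J]$.

Splitting each type according to this combination, we may assume that each type has its own ordering of the classes, and that

$$\sum_k\tau_kI(\Pi_{jk};Y_k\mid\Pi_{j'k}:\ j'\text{ precedes }j\text{ in type }k)\ge(1+\epsilon)(1-\theta)\alpha_j.\tag{11}$$

Split each class of type $k$ into $m$ equal layers, and number the layers $r=1,\dots,Jm$ in this ordering. Layer $r$ belongs to a class $j(k,r)$. It is a Poisson process $\Pi^r$ with intensity $\Lambda^{kr}=\Lambda_{j(k,r),k}/m$.

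For $1\le r\le Jm+1$, let $P_{kr}$ be the law of $(\Pi^1,\dots,\Pi^{r-1},Y_k)$. Let $P^x_{kr}$ be this law when one extra pulse $x$ is transmitted, and put $D_{kr}(x)=D(P^x_{kr}\|P_{kr})$. Data processing gives $0\le D_{kr}(x)\le D(p_{xx^*}\|p_0)\le M\|x\|^2$.

Wu's inequality [20] states that a bounded positive function $F$ of a Poisson process $\Pi$ with intensity $\Lambda$ satisfies

$$\mathbb E\Big[F\log\frac F{\mathbb EF}\Big]\le\mathbb E\int\Big(F^x\log\frac{F^x}F-F^x+F\Big)d\Lambda(x),\qquad F^x=F(\Pi+\delta_x).$$

Apply it to the density of $Y_k$ at $y$ given $\Pi^1,\dots,\Pi^r$, as a function of $\Pi^r$. Integrating over $y$ and the earlier layers yields

$$I(\Pi^r;Y_k\mid\Pi^1,\dots,\Pi^{r-1})\le\int D_{k,r+1}\,d\Lambda^{kr}.$$

Over the $m$ consecutive layers of a class, the differences $D_{k,r+1}(x)-D_{kr}(x)$ sum to at most $M\|x\|^2$. By the chain rule and (11), a large fixed $m$ therefore gives

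$$\frac1{\alpha_j}\sum_{k,r:\ j(k,r)=j}\tau_k\int D_{kr}\,d\Lambda^{kr}\ \ge\ (1+\epsilon)\Big(1-\theta-\frac{ME}m\Big)>1-\theta.\tag{12}$$

### B. The signatures

Fix a large integer $G$. Partition the devices into cells $(j,g)\in[J]\times[G]$ of sizes $(1+o(1))\alpha_jn/G$. We call $j$ the class and $g$ the group of a device. For each type $k$ and each integer $b$ with $1-Jm\le b\le G-1$, create a *window* $(k,b)$ of $\lceil\tau_kdL/G\rceil$ blocks.

If $1\le b+r\le G$, layer $r$ of window $(k,b)$ is assigned to the cell $(j,b+r)$ with $j=j(k,r)$. For each atom $x$ of $\Lambda^{kr}$, every device of that cell places

$$\big\lfloor\tau_k\Lambda^{kr}(\{x\})L/\alpha_j\big\rfloor$$

pulses $x$ in the window. Each device puts its pulses in distinct, uniformly random blocks, independently of the other devices.

If $b+r\notin[G]$, the receiver simulates the layer. In each block it draws Poisson pulses with intensity $\Lambda^{kr}$, draws their fading, and adds them to the output.

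Each device has $O(L)$ pulses and energy at most $(1+\epsilon)EL$. The length is at most $(1+Jm/G)(1+\epsilon)\tau dL+O(1)$, which is below $(1+2\epsilon)\tau dL$ for large $G$ and $n$.

### C. Ideal scores

Let $\xi^x_{kr}$ be $\log(dP^x_{kr}/dP_{kr})$, clipped to $[-K,K]$. Consider a pulse $x$ of device $i$ in layer $r$ of a window of type $k$. It contributes to two scores of $i$:

- The *first score* receives $\xi=\xi^x_{kr}$, evaluated at the block's output and its transmitted layers below $r$.
- The *second score* receives $\xi'=\xi^x_{k,Jm+1}$, evaluated at the block's output and all its transmitted layers, with the pulse of $i$ left out.

We call these scores *ideal*, because they use the true states of the other devices.

Let $\mathbb E^1$ and $\mathbb E^0$ denote expectation under the corresponding Poisson laws with and without the extra pulse. Without clipping,

$$\mathbb E^1\xi=D_{kr}(x),\qquad\mathbb E^0e^\xi=1,\qquad\mathbb E^1e^{-s\xi'}=\mathbb E^0e^{(1-s)\xi'}=e^{-f_s(x,\Lambda_k)}.$$

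By (12), the slack in (3) and dominated convergence, there are constants $\delta>0$ and $K$ for which the following bounds hold for large $n$. The sums run over the pulses of a device of class $j$.

$$\sum\mathbb E^1\xi\ge(1-\theta+4\delta)L,\qquad\sum\log\mathbb E^0e^\xi\le\delta L/2,$$

$$\max\Big\{\sum\log\mathbb E^1e^{-s_j\xi'},\ \sum\log\mathbb E^0e^{(1-s_j)\xi'}\Big\}\le-(\ell(s_j)+2\delta)L .$$

We next justify using the Poisson laws. W.h.p. cell $(j,g)$ has $(1+o(1))\alpha_jd/G$ active devices. Given this, the contents of one block converge in law to $(\Pi^1,\dots,\Pi^{Jm})$. A device uses two given blocks with probability $O(d^{-2})$, so the contents of two blocks are asymptotically independent. By Chebyshev's inequality, w.h.p. the empirical law of the block contents in every window is within $o(1)$ of the Poisson law in total variation. This remains true after deleting the pulses of any one device.

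Fix $i$. Condition on $S$, the other signatures and the simulated layers, and suppose that this property holds with $i$ deleted. Reveal the pulse positions of $i$ one at a time, together with the outputs there. Each position is uniform over all but $O(L)$ blocks of its window, and outputs are independent given the block contents. So each observation has conditional law within $o(1)$ of the Poisson law, with the extra pulse if $i\in S$ and without it otherwise.

A score has $O(L)$ bounded terms. Its moment generating function at a fixed argument is therefore at most $n^{o(1)}$ times the product of the Poisson ones. Chernoff bounds give the following, for a constant $c\in(0,\delta/2)$.

| Device | Event | Probability at most |
|---|---|---|
| active | first score $\le(1-\theta+3\delta)L$ | $n^{-c}$ |
| inactive | first score $\ge(1-\theta+\delta)L$ | $n^{-(1-\theta)-\delta/2+o(1)}$ |
| active | second score $\le(1-\theta+\delta)L$ | $n^{-\theta-\delta+o(1)}$ |
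| inactive | second score $\ge(1-\theta-\delta)L$ | $n^{-1-\delta+o(1)}$ |

By Markov's inequality, the following hold w.h.p.

**(a)** For all but $dn^{-c/2}$ devices, the ideal first score is on the correct side of $(1-\theta+2\delta)L$, with margin $\delta L$.

**(b)** For all devices, the ideal second score is on the correct side of $(1-\theta)L$, with margin $\delta L$.

### D. Expansion

Put $\delta'=\delta/(2K)$. The following also holds w.h.p.

**(c)** For every set $B$ with $|B|\le d/L$, at most $|B|/2$ devices $i$ have $\delta'L$ or more pulses in blocks used by the signatures of $B\setminus\{i\}$.

To see this, let $|B|=u\ge1$, and suppose that $B'$ consists of $\lfloor u/2\rfloor+1\le u$ such devices. Reveal the $O(uL)$ pulses of $B\cup B'$ one at a time. Call a pulse a *repeat* if its block has already appeared. Each pulse is a repeat with conditional probability $O(u/d)=O(1/L)$.

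At least $u\delta'L/2$ of these pulses share their block with another one, so there are at least $u\delta'L/4$ repeats. This has probability at most

$$2^{O(uL)}\,O(1/L)^{u\delta'L/4}=e^{-\Omega(uL\log L)}.$$

A union bound over $u$ and the at most $n^{2u}$ pairs $(B,B')$ proves (c).

### E. The decoder

Assume (a)–(c). The decoder computes scores using its current decisions in place of the true states. If the decisions it uses are wrong on a set $B$, a score of device $i$ changes only in blocks used by $B\setminus\{i\}$, and by at most $2K$ in each.

First, visit the groups $g=1,\dots,G$ in order. Declare a device active if its first score exceeds $(1-\theta+2\delta)L$. This score can be computed, since lower layers are either simulated or assigned to earlier groups. Let $e_g$ be the number of errors in the first $g$ groups, with $e_0=0$. By (a) and (c), as long as $e_{g-1}\le d/L$,

$$e_g\le\tfrac32e_{g-1}+dn^{-c/2}.$$

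Since $G$ is constant, $e_G=O(dn^{-c/2})\le d/L$.

Next, repeatedly update all devices at once, declaring a device active if its second score exceeds $(1-\theta)L$. By (b) and (c), every round at least halves the number of errors. None remain after $\lceil\log_2d\rceil+1$ rounds.

The first pass and each later round take $O(nL)$ operations, for a total of $O(nL^2)$. The error probability tends to zero on average over the random signatures, and hence for some fixed choice of them. $\blacksquare$
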